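\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{O_{\PP}}
\newcommand{\op}{o_{\PP}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\LL}{LL}

\title{A short proof of the Gumbel limit for the empirical likelihood
change-point test in a nonlinear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ciuperca and Salloum proposed an empirical likelihood test for a change in the
parameter of a nonlinear regression and stated that, under the null hypothesis,
its statistic has a Gumbel limit. We give a short proof of this limit law, with
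second moments only and with arbitrary trimming. The regression parameter is
kept fixed, the statistic is expanded as a concave function of the Lagrange
multiplier, and the scores are coupled with a Brownian motion independent of
the large observations. The original statement needs three corrections, which
concern the norming constants, the equations defining the estimator, and the
passage from one form of the statistic to another. We show that each is
necessary.
\end{abstract}

\section{Introduction}

Let the observations follow the nonlinear regression
\begin{equation}\label{model}
Y_i=f(X_i,\beta)+\varepsilon_i,\qquad i=1,\dots,n,\qquad \beta\in\R^d .
\end{equation}
Once the whole sample is available, one may ask whether $\beta$ kept the same
value or changed after some unknown index $k$.

Empirical likelihood (EL) tests for this question were introduced in \cite{ZLQW}
for a sequence of random variables and in \cite{LZZ} for the linear model.
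Ciuperca and Salloum \cite{CS} treat model (\ref{model}). Their main result,
Theorem 3 of \cite{CS}, is the Gumbel limit of the maximal EL statistic when
there is no change. Its proof uses bounds on the EL weights, convergence rates
for the estimators, five lemmas, and a joint Taylor expansion in the multiplier
and the parameter. It ends with an adaptation, not written out, of Theorem 1.3.1
of \cite{CH}.

That route leads to partial sums divided by their true standard deviation. For
such sums, a finite variance is not enough for the Darling--Erd\H{o}s law
\cite{E89}. The law is recovered with truncated variances \cite{E89,DiE} or by
self-normalization \cite{CSW}; see \cite{CHu} for a two-sample version. These
proofs, which descend from Feller's double truncation \cite{F}, treat separately
a random set of indices where the Gaussian approximation is poor.

The present proof rests on two observations. First, for fixed $\beta$ the
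statistic is an ordinary one-sample EL statistic, and moving $\beta$ by
$O(n^{-1/2})$ matters only for the central values of $k$, which do not affect
the limit. So Owen's quadratic expansion \cite{O} replaces the joint expansion.
Second, the approximating Brownian motion can be chosen independent of the large
observations. The approximation errors then tend to zero even after
multiplication by a power of the normalized Brownian motion, and no exceptional
indices remain. The use of a covariance that varies with the scale comes from
\cite{F,Ma,E89}, and the closest earlier coupling is Theorem 2.3 of \cite{DiE}.
Beyond textbook facts, we quote only Sakhanenko's third-moment inequality and the
Darling--Erd\H{o}s theorem for Brownian motion. No result of \cite{CS} is used.

Theorem 3 of \cite{CS} is not correct exactly as printed. We prove it with the
following corrections.
\begin{enumerate}
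\item Its centring function is right only for $d=2$, and its time scale needs a
mild condition on the trimming. We give the general constants
(Remark \ref{rem:const}).
\item Its score equations may have no consistent root (Section \ref{ex1}). We
keep the equation for the multiplier and allow any uniformly $\sqrt n$-consistent
estimator of $\beta$. We show that the EL constraints, which are the equations
actually used in the proof of Theorem 2 of \cite{CS}, provide one.
\item There are two forms $Z_{nk}$ and $T_{nk}$ of the statistic, and \cite{CS}
evaluates $T_{nk}$ at the multiplier of $Z_{nk}$. Each form, at its own
multiplier, obeys the limit law under the assumptions of \cite{CS}. The mixed
form needs a factor $(\log\log)^{1/2}$ in the moment condition on the design, and
the exponent $1/2$ cannot be lowered (Section \ref{ex2}).
\end{enumerate}

Section \ref{sec:test} defines the statistics and proves the limit law. Section
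\ref{sec:ex} gives the two counterexamples, which the proof does not use. The
lemmas are proved in the Appendix (Section \ref{sec:app}).

\section{Test of a change-point}\label{sec:test}

\subsection{Hypothesis, notations, assumptions}

We work under the hypothesis $H_0$ that (\ref{model}) holds for all $i$ with the
same value $\beta^0$. The pairs $(X_i,\varepsilon_i)$ are i.i.d., and
$\varepsilon_i$ is independent of $X_i$. A dot denotes differentiation in
$\beta$, $|\cdot|$ is the Euclidean norm of a vector or a matrix, $C$ is a
constant that may vary, and $\LL x=\log\log(x+e^e)$. We use the following part of
the assumptions of \cite{CS}.

\medskip\noindent
\textbf{(A1)} $\E\varepsilon_1=0$ and $\sigma^2=\E\varepsilon_1^2<\infty$.\\
\textbf{(A2)} $f$ is continuous in $x$ and three times differentiable in
$\beta$.\\
\textbf{(A3)} Its second and third derivatives in $\beta$ are bounded, uniformly
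in $x$ and in $\beta$ near $\beta^0$.\\
\textbf{(A4)} $\E|\dot f(X_1,\beta^0)|^2<\infty$.

\medskip\noindent
These are in force throughout. Put
\[
g_i(\beta)=\dot f(X_i,\beta)\,[Y_i-f(X_i,\beta)],\qquad \xi_i=g_i(\beta^0),\qquad
V=\E[\dot f(X_1,\beta^0)\dot f^t(X_1,\beta^0)] .
\]
Then $\E\xi_i=0$, $\E\xi_i\xi_i^t=\Sigma:=\sigma^2V$ and
$\E\dot g_i(\beta^0)=-V$. As is implicit in \cite{CS}, $\Sigma$ is invertible and
$\beta^0$ is interior to the parameter set. Let
$\ell_i=C(1+|\varepsilon_i|+|\dot f(X_i,\beta^0)|^2)$ and
$h_i=\ell_i+|\xi_i|^2$, so that $\E h_i<\infty$. By (A3), for $C$ large, $\ell_i$
bounds the first two derivatives of $g_i$ near $\beta^0$. Hence, in that
neighbourhood,
\begin{equation}\label{lip}
|g_i(\beta)-\xi_i|\le\ell_i|\beta-\beta^0|,\qquad
|\dot g_i(\beta)-\dot g_i(\beta^0)|\le\ell_i|\beta-\beta^0| .
\end{equation}
The next condition is assumed only where it is named.

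\medskip\noindent
\textbf{(M$_\gamma$)}
$\E\big[|\dot f(X_1,\beta^0)|^2(\LL|\dot f(X_1,\beta^0)|)^\gamma\big]<\infty$.

\subsection{Test statistics}

The index $k$ ranges over the integers with
$\theta=k/n\in[\Theta_{1n},\Theta_{2n}]\subset(0,1)$, where
\[
n\Theta_{1n}\to\infty,\qquad n(1-\Theta_{2n})\to\infty,\qquad
L:=\log\frac{\Theta_{2n}(1-\Theta_{1n})}{\Theta_{1n}(1-\Theta_{2n})}\to\infty .
\]
The two segments are $I=\{1,\dots,k\}$ and $J=\{k+1,\dots,n\}$. For a segment $S$
of size $n_S$, let $V_S(\beta)=n_S^{-1}\sum_{i\in S}\dot g_i(\beta)$, and let
$M_k=V_I(\beta)V_J(\beta)^{-1}$. For a $d\times d$ matrix $M$, define
\[
H_k(\lambda,\beta;M)=2\sum_{i\in I}\log\Big(1+\frac{\lambda^tg_i(\beta)}{\theta}\Big)
+2\sum_{i\in J}\log\Big(1-\frac{\lambda^tMg_i(\beta)}{1-\theta}\Big).
\]
Multipliers are always restricted to the set where the logarithms have positive
arguments, that is, where the EL weights are positive. The two statistics of
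\cite{CS} are
\[
Z_{nk}(\lambda,\beta)=H_k(\lambda,\beta;M_k),\qquad
T_{nk}(\lambda,\beta)=H_k(\lambda,\beta;\Id).
\]
Let $\hat\beta_k$ be any estimators such that
\begin{equation}\label{rate}
\max_k|\hat\beta_k-\beta^0|=\Op(n^{-1/2}).
\end{equation}
Let $\hat\lambda_k$ and $\tilde\lambda_k$ solve
$\partial Z_{nk}/\partial\lambda=0$ and $\partial T_{nk}/\partial\lambda=0$,
respectively, at $\beta=\hat\beta_k$. We study
\[
Z_n^*=\max_kZ_{nk}(\hat\lambda_k,\hat\beta_k),\qquad
T_n^*=\max_kT_{nk}(\tilde\lambda_k,\hat\beta_k),\qquad
\tilde T_n=\max_kT_{nk}(\hat\lambda_k,\hat\beta_k).
\]
The last one is the mixed form. Theorem \ref{th:exist} shows that (\ref{rate})
holds for roots of the EL constraints
\begin{equation}\label{constr}
\sum_{i\in I}\frac{g_i(\beta)}{\theta+\lambda^tg_i(\beta)}=0,\qquad
\sum_{i\in J}\frac{g_i(\beta)}{1-\theta-\lambda^tMg_i(\beta)}=0 ,
\end{equation}
and these constraints imply $\partial H_k/\partial\lambda=0$.

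\subsection{Asymptotic behaviour of the test statistics}

Only the law of the sample matters, so we realize it from two independent
sequences, as in \cite{CHu}. Take two independent copies of the construction of
Lemma \ref{lem:coupling}, with $\omega_i=(X_i,\varepsilon_i)$. The sample
consists of the first $\lfloor n/2\rfloor$ terms of one copy, followed by the
first $\lceil n/2\rceil$ terms of the other in reverse order.

Call $I$ the \emph{short} segment if $k\le n/2$, and $J$ otherwise. The other
segment is \emph{long}. The short segment consists of the first $m=\min(k,n-k)$
terms of one copy. Write $w,e,B$ for the quantities $w_m,e_m,B_m$ of Lemma
\ref{lem:coupling} for that copy. Thus $w=W(m)/\sqrt m$ for a Brownian motion
$W$, the matrix $B$ tends to $\Sigma^{1/2}$, and $e$ is the approximation error.
Put
\[
\rho=(m/n)^{1/2},\qquad r=(e+\rho)(1+|w|)^3 .
\]
Fix $K>0$. \emph{All $\Op$ and $\op$ terms are uniform in $k$ and in $\beta$ in
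the ball $\mathcal V_n=\{|\beta-\beta^0|\le Kn^{-1/2}\}$.} The smallest value of
$m$ tends to infinity, so Lemma \ref{lem:coupling} gives
\begin{equation}\label{small}
e(1+|w|)^3=\op(1),\qquad \rho^{1/2}(1+|w|)^3=\Op(1),\qquad
r=\op(1)+\Op(\rho^{1/2}).
\end{equation}
Apply the strong law of large numbers and Kolmogorov's inequality from each end
of the sample. With (\ref{lip}), they give, for both segments $S$,
\begin{equation}\label{lln}
\sum_{S}h_i=\Op(n_S),\qquad V_S(\beta)=-V+\op(1),\qquad
\sum_Sg_i(\beta)=\Op(\sqrt n).
\end{equation}
In particular $M_k=\Id+\op(1)$. Also $\max_{i\le n}h_i=\op(n)$. So by
(\ref{lip}), with probability tending to one, for all $i\le n$ and
$\beta\in\mathcal V_n$,
\begin{equation}\label{env}
|g_i(\beta)|\le2h_i^{1/2},\qquad
|g_i(\beta)g_i^t(\beta)-\xi_i\xi_i^t|\le3Kh_i(h_i/n)^{1/2}.
\end{equation}

One expansion serves for all three statistics.

\begin{proposition}\label{prop}
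Let $M=\Id+\op(1)$. Put $v=n\lambda/\sqrt m$ if $k\le n/2$, and
$v=-nM^t\lambda/\sqrt m$ otherwise. The following hold with probability tending
to one.

(i) If $|v|=\Op(1+|w|)$, then $H_k$ is defined and
$H_k=|w|^2-|Bv-w|^2+\Op(r)$.

(ii) For all $k$ and $\beta\in\mathcal V_n$, the equation
$\partial H_k/\partial\lambda=0$ has a unique root. At this root,
$|v|=\Op(1+|w|)$, $|Bv-w|^2=\Op(r)$ and $H_k=|w|^2+\Op(r)$.
\end{proposition}

\begin{proof}
Let $N=M$ if $k\le n/2$, and $N=M^{-1}$ otherwise. Then
$H_k=2\sum_{i=1}^n\log(1+v^tz_i)$, where
\[
z_i=\frac{g_i(\beta)}{\sqrt m}\ \text{ on the short segment},\qquad
z_i=-\frac{\sqrt m}{n-m}\,Ng_i(\beta)\ \text{ on the long one}.
\]
We estimate $s=\sum z_i$, $Q=\sum z_iz_i^t$ and $\kappa=\max|z_i|$. By the
definition of $e$ and by (\ref{lip}), (\ref{lln}), (\ref{env}), the two segments
contribute as follows:
\begin{equation}\label{table}
\begin{array}{l|ccc}
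 & s & Q & \kappa\\ \hline
\text{short} & Bw+\Op(e+\rho) & B^2+\Op(e) & \Op(e)\\
\text{long} & \Op(\rho) & \Op(\rho^2) & \op(\rho)
\end{array}
\end{equation}
Thus $|s|=\Op(1+|w|)$, and $\kappa(1+|w|)=\op(1)$ by (\ref{small}). The short
segment alone gives $Q\ge\Sigma/2$ with probability tending to one. For $v$ as in
(i), Lemma \ref{lem:el}(i) now yields $H_k=2v^tBw-|Bv|^2+\Op(r)$, which is (i).

By Lemma \ref{lem:el}(ii) there is a unique root, it maximizes $H_k$, and it
satisfies $|v|=\Op(1+|w|)$. Comparing (i) at this root with (i) at $v=B^{-1}w$
proves (ii).
\end{proof}

We come to the main result. Let
\[
A(x)=(2\log x)^{1/2},\qquad D_d(x)=2\log x+\tfrac d2\log\log x-\log\Gamma(d/2).
\]
For a standard Brownian motion $W$ in $\R^d$, the Darling--Erd\H{o}s theorem
(\cite{DaE,H}; see also \cite[Section A.3]{CH}) states that
\begin{equation}\label{DE}
\lim_{x\to\infty}\PP\Big\{A(x)\sup_{1\le y\le\exp x}\frac{|W(y)|}{\sqrt y}
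\le t+D_d(x)\Big\}=\exp(-\mathrm e^{-t}),\qquad t\in\R .
\end{equation}

\begin{theorem}\label{th:main}
Assume $H_0$, (A1)--(A4) and (\ref{rate}). For $\mathcal T_n=Z_n^*$ and for
$\mathcal T_n=T_n^*$,
\begin{equation}\label{gumbel}
\lim_{n\to\infty}\PP\{A(L)\,\mathcal T_n^{1/2}\le t+D_d(L)\}
=\exp(-\mathrm e^{-t}),\qquad t\in\R .
\end{equation}
Under (M$_{1/2}$), the same holds for $\mathcal T_n=\tilde T_n$.
\end{theorem}

\begin{proof}
\emph{Step 1.} We show that the $k$-th term of the maximum $\mathcal T_n$ equals
\begin{equation}\label{approx}
|w|^2+\op(1)+\Op(\rho^{1/2}).
\end{equation}
For $K$ large, all $\hat\beta_k$ lie in $\mathcal V_n$ outside an event of
arbitrarily small probability. So for $Z_n^*$ and $T_n^*$, (\ref{approx}) follows
from Proposition \ref{prop}(ii) and (\ref{small}).

For $\tilde T_n$, let $\hat v$ correspond to $\hat\lambda_k$ when $M=M_k$.
Proposition \ref{prop}(i) with $M=\Id$ gives
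\begin{equation}\label{mixed}
T_{nk}(\hat\lambda_k,\hat\beta_k)=|w|^2-|Bv'-w|^2+\Op(r),
\end{equation}
where $v'=\hat v$ if $k\le n/2$, and $v'=(M_k^t)^{-1}\hat v$ otherwise. By
Proposition \ref{prop}(ii),
\[
|Bv'-w|^2=\Op\big(r+|M_k-\Id|^2(1+|w|)^2\big).
\]
Under (M$_{1/2}$), Lemma \ref{lem:slln} applies to the entries of
$\dot g_i(\beta^0)$. With (\ref{lip}), it gives $|M_k-\Id|^2=\op(1/\LL m)$. The
law of the iterated logarithm gives $(1+|w|)^2=\Op(\LL m)$, and (\ref{approx})
follows.

\emph{Step 2.} Put $b(x)=2\log x+d\log\log x-2\log\Gamma(d/2)$. Since
$(t+D_d(x))^2/A(x)^2=b(x)+2t+o(1)$, we have to prove that
$\PP\{\mathcal T_n\le b(L)+2t\}\to\exp(-\mathrm e^{-t})$ for all $t$.

Let $m'\le m''$ be integers with $m'\to\infty$ and
$L^{-1}\log(m''/m')\to c\in[0,1]$. Then
\begin{equation}\label{range}
\PP\Big\{\max_{m'\le m\le m''}|w_m|^2\le b(L)+2t\Big\}\to\exp(-c\,\mathrm e^{-t}).
\end{equation}
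For $c>0$ this is (\ref{DE}) after Brownian scaling, because
$b(cL+o(L))=b(L)+2\log c+o(1)$ and the oscillation of $|W(y)|^2/y$ on $[m,m+1]$
tends to zero almost surely. The case $c=0$ follows by monotonicity.

Call $\log(m''/m')$ the length of the range. The indices $k$ with $m>n/L$ give at
most two ranges of $m$, each of length at most $\log L$. There the error in
(\ref{approx}) is $\Op(1)$. By (\ref{range}) with $c=0$, the maximum over these
indices, minus $b(L)$, tends to $-\infty$ in probability.

For $m\le n/L$ the error in (\ref{approx}) is $\op(1)$. These indices give one
range, possibly empty, for each of the two independent copies. The two lengths
add up to $L+O(\log L)$, since
\[
\int_{\Theta_{1n}}^{\Theta_{2n}}\frac{d\theta}{\min(\theta,1-\theta)}
=\int_{\Theta_{1n}}^{\Theta_{2n}}\frac{d\theta}{\theta(1-\theta)}+O(1)=L+O(1).
\]
Every subsequence has a further subsequence along which the lengths, divided by
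$L$, tend to some $c$ and $1-c$. The product of the two limits (\ref{range}) is
$\exp(-\mathrm e^{-t})$.
\end{proof}

\begin{corollary}
In each case of Theorem \ref{th:main}, the test which rejects $H_0$ when
\[
A(L)\,\mathcal T_n^{1/2}>D_d(L)-\log(-\log(1-\alpha))
\]
has asymptotic size $\alpha$. Without (M$_{1/2}$), relation (\ref{mixed}) shows
that the test based on $\tilde T_n$ has asymptotic size at most $\alpha$.
\end{corollary}

\begin{remark}\label{rem:const}
In \cite{CS} the centring function is $D_2$ for every $d$, and $L$ is replaced by
$\log u(n)$, where
$u(n)=(1-\Theta_{1n}\Theta_{2n})/(\Theta_{1n}(1-\Theta_{2n}))$. By Theorem
\ref{th:main}, $D_2$ can replace $D_d$ only if $d=2$. By the form of $b$,
$\log u(n)$ can replace $L$ exactly when $\log u(n)\sim L$. We have
$0\le\log u(n)-L\le-\log(\Theta_{2n}(1-\Theta_{1n}))$, so this holds for every
trimming with $\Theta_{1n}\le1/2\le\Theta_{2n}$ and $u(n)\to\infty$.
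\end{remark}

\begin{remark}
Under (M$_2$), Theorem \ref{th:main} holds for all three statistics with
(\ref{rate}) weakened to
$\max_k(m/\LL m)^{1/2}|\hat\beta_k-\beta^0|=\Op(1)$. It then covers any roots of
the score equations of \cite{CS} which have the rate asserted in Lemma 4 of that
paper.

Indeed, let $|\beta-\beta^0|\le K(\LL m/m)^{1/2}$. By Lemma \ref{lem:slln} and
(\ref{lip}), the quantities $V_S(\beta)+V$, $M_k-\Id$ and
$n_S^{-1}(\sum_S\ell_i^2)^{1/2}$ are $\op((\LL m)^{-2})$. Let $z_i^0$ be $z_i$
with $\xi_i$ in place of $g_i(\beta)$. In $\sum(z_i-z_i^0)$, the leading terms
$\mp\sqrt m\,V(\beta-\beta^0)$ of the two segments cancel. Therefore
\[
\Big|\sum(z_i-z_i^0)\Big|+\Big(\sum|z_i-z_i^0|^2\Big)^{1/2}=\op((\LL m)^{-3/2}).
\]
So $s$, $Q$ and $\kappa$ differ by this order from their values for the $z_i^0$,
which satisfy (\ref{table}). By the law of the iterated logarithm, adding such a
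term to $e$ preserves (\ref{small}). The rest of the proof is unchanged.
\end{remark}

It remains to check that the EL constraints supply estimators satisfying
(\ref{rate}).

\begin{theorem}\label{th:exist}
Assume $H_0$ and (A1)--(A4), and let $M=M_k$ or $M=\Id$. For each $\eta>0$ there
is a $K$ such that, for large $n$, with probability at least $1-\eta$, system
(\ref{constr}) has for every $k$ a solution with $\beta\in\mathcal V_n$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:el} to each segment $S$ separately, with
$z_i=g_i(\beta)/\sqrt{n_S}$. The strong law and (\ref{env}) give
$Q=\Sigma+\op(1)$. Also $\kappa|s|=\op(1)$, by (\ref{table}) and (\ref{small}) on
the short segment, and by (\ref{lln}) and (\ref{env}) on the long one. Hence
$\sum_Sg_i(\beta)/(1+a^tg_i(\beta))=0$ has a unique root $a_S(\beta)$. It is
continuous in $\beta$ by the implicit function theorem, and
\[
n_Sa_S(\beta)=(\Sigma+\op(1))^{-1}\sum_Sg_i(\beta)
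=\Sigma^{-1}\sum_Sg_i(\beta)+\op(\sqrt n).
\]
System (\ref{constr}) holds with $\lambda=\theta a_I$ as soon as
$\Phi(\beta):=\theta M^ta_I+(1-\theta)a_J$ vanishes. Let
$\bar\xi=n^{-1}\sum_{i\le n}\xi_i$. By (\ref{lln}),
$\Phi(\beta)=\Sigma^{-1}[\bar\xi-V(\beta-\beta^0)]+\op(n^{-1/2})$, that is,
\[
\beta+\sigma^2\Phi(\beta)=\beta^0+V^{-1}\bar\xi+\op(n^{-1/2}).
\]
Choose $K$ such that $\PP\{|V^{-1}\bar\xi|>K/(2\sqrt n)\}\le\eta/2$. For large
$n$, with probability at least $1-\eta$, the map
$\beta\mapsto\beta+\sigma^2\Phi(\beta)$ sends $\mathcal V_n$ into itself for
every $k$. Brouwer's theorem gives a zero of $\Phi$.
\end{proof}

\section{Two particular models}\label{sec:ex}

Both models have $d=1$ and satisfy the assumptions (A1)--(A4) of \cite{CS}.

\subsection{Score equations without a consistent root}\label{ex1}

The estimators of \cite{CS} are defined by
$\partial Z_{nk}/\partial\lambda=\partial Z_{nk}/\partial\beta=0$. Take
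$f(x,\beta)=\exp\beta$, $\beta^0=0$, errors uniform on $[-1,1]$, and $n=2k$. Let
$\Delta=\bar Y_I-\bar Y_J$ be the difference of the segment means, which is
almost surely nonzero. In the coordinates $\mu=\exp\beta$ and $\tau=2\lambda\mu$,
\[
Z_{nk}=2\sum_I\log(1+\tau(Y_i-\mu))+2\sum_J\log(1-\tau M(Y_i-\mu)),\qquad
M=1+\frac{\Delta}{\bar Y_J-2\mu}.
\]
Let $\eta_n\to0$. The estimates below are uniform in $|\mu-1|\le\eta_n$. By Lemma
\ref{lem:el}, the equation $\partial Z_{nk}/\partial\tau=0$ forces
$\tau=\Delta(1+\op(1))/(2\sigma^2)$. Then
\[
P_I=\frac1k\sum_I\frac{Y_i-\mu}{1+\tau(Y_i-\mu)},\qquad
P_J=\frac1k\sum_J\frac{Y_i-\mu}{1-\tau M(Y_i-\mu)}
\]
are both $\op(1)$. Since $dM/d\mu=\Op(|\Delta|)$,
\[
\frac1{2k\tau}\frac{\partial Z_{nk}}{\partial\mu}
=-(1-\tau P_I)+M(1+\tau MP_J)-\frac{dM}{d\mu}P_J=-\Delta(1+\op(1)).
\]
So, with probability tending to one, the two score equations have no common root
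with $|\mu-1|\le\eta_n$.

\subsection{A design for which the mixed statistic fails}\label{ex2}

Take $f(x,\beta)=x\beta$ and standard normal errors. Let
$n_j=\lceil\exp\exp(j4^j)\rceil$ and $x_j=2^{-j}n_j/j$. With probability $j/n_j$,
an observation has type $j\ge1$ and $X^2$ is uniform on $[x_j,2x_j]$. Otherwise it
has type $0$ and $X^2$ is uniform on $[1,2]$. Condition (M$_\gamma$) holds for
every $\gamma<1/2$, because $\sum_j2^{-j}(j4^j)^\gamma<\infty$.

Let $n=n_j$, $\Theta_{1n}=1/2$ and $\Theta_{2n}=1-n^{-1/2}$, so that
$b(L)\sim2j4^j$. With probability tending to one, no observation has type above
$j$, at least $j/2$ have type $j$, and none of these is among the last $n/L$. For
$m\le n/L$, type $j$ then adds at least $2^{-j-1}$ to the mean of $X_i^2$ over
$I$, and nothing to the mean over $J$. The lower types have $X_i^2\le n^{o(1)}$.
By Hoeffding's inequality, their contributions to these two means are within
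$n^{-1/8}$ of their common expectation, for all $k$, with probability tending to
one.

Hence $M_k\ge1+c2^{-j}$ for $m\le n/L$, with $c>0$. For any estimators satisfying
(\ref{rate}), relation (\ref{mixed}) and $B\hat v=w+\op(1)$ give
\[
T_{nk}(\hat\lambda_k,\hat\beta_k)\le(1-c'4^{-j})\,w^2+\op(1),\qquad m\le n/L,
\]
with $c'>0$. Now $\max_kw^2=b(L)+\Op(1)$ and $4^{-j}b(L)\to\infty$. By
(\ref{mixed}), the indices with $m>n/L$ are negligible as before. Thus
$\tilde T_n-b(L)\to-\infty$ in probability along $(n_j)$, and (\ref{gumbel})
fails for $\tilde T_n$.

\section{Appendix}\label{sec:app}

The first lemma is a deterministic form of the usual EL expansion \cite{O}.

\begin{lemma}\label{lem:el}
Let $z_1,\dots,z_n\in\R^d$, $s=\sum z_i$, $Q=\sum z_iz_i^t$, $\kappa=\max|z_i|$
and $H(v)=2\sum\log(1+v^tz_i)$. Suppose that $Q\ge c\,\Id$ with $c>0$.

(i) If $\kappa|v|\le1/4$, then $|H(v)-2v^ts+v^tQv|\le\kappa|v|\,v^tQv$.

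(ii) If $\kappa|s|\le c/12$, then $H$ has a unique stationary point $\hat v$. It
maximizes $H$, and
\[
|\hat v|\le3|s|/c,\qquad
\hat v=\Big(\sum\frac{z_iz_i^t}{1+\hat v^tz_i}\Big)^{-1}s .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:el}]
For (i), use $|2\log(1+y)-2y+y^2|\le|y|^3$ for $|y|\le1/4$. For (ii), note that
$H$ is strictly concave on its convex domain. If $s=0$, then $\hat v=0$.
Otherwise, on the sphere $|v|=3|s|/c$, part (i) gives
$H(v)\le2|v||s|-\frac34c|v|^2<0=H(0)$, so the maximum is attained inside the
sphere. The last formula is a rearrangement of $\sum z_i/(1+\hat v^tz_i)=0$.
\end{proof}

For the second lemma we use Sakhanenko's inequality \cite{S}, as stated in
\cite[Theorem B]{EK}. Given independent centred vectors $U_1,\dots,U_l$ in $\R^d$
with finite third moments, and $x>0$, one can construct on a rich enough space
independent centred normal vectors $U_i'$, with the same covariances, such that
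\begin{equation}\label{sakh}
\PP\Big\{\max_{m\le l}\Big|\sum_{i\le m}(U_i-U_i')\Big|\ge x\Big\}
\le C_d\,x^{-3}\sum_{i\le l}\E|U_i|^3 ,
\end{equation}
where $C_d$ depends only on $d$.

\begin{lemma}\label{lem:coupling}
Let $\omega_i$ be i.i.d.\ random vectors, $\xi_i=\xi(\omega_i)\in\R^d$ and
$h_i=h(\omega_i)$. Suppose that $\E\xi=0$, $\Sigma=\E\xi\xi^t$ is invertible,
$|\xi|^2\le h$ and $\E h<\infty$. There are deterministic symmetric matrices
$B_m\to\Sigma^{1/2}$, and a realization of $(\omega_i)$ together with a standard
Brownian motion $W$ in $\R^d$, such that $w_m=W(m)/\sqrt m$ and
\[
e_m=\Big|\frac1{\sqrt m}\sum_{i\le m}\xi_i-B_mw_m\Big|
+\Big|\frac1m\sum_{i\le m}\xi_i\xi_i^t-B_m^2\Big|
+\Big(\frac1m\max_{i\le m}h_i\Big)^{1/2}
\]
satisfy $e_m(1+|w_m|)^3\to0$ almost surely. Moreover,
$\max_{m\le n}(m/n)^{1/4}(1+|w_m|)^3=\Op(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
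We work on the blocks $\Delta_j=\{2^{j-1},\dots,2^j-1\}$, $j\ge1$.

\emph{Step 1: truncation levels.} Put $\psi(x)=\min(x^{3/4},x^{5/4})$,
$\tau_j=2^{-j}h$ and
\[
a_j=2^j\E\psi(\tau_j)=\E\big[h\min(\tau_j,1/\tau_j)^{1/4}\big],\qquad
\delta_j=a_j^{1/12},\qquad c_j=2^j\delta_j^4 .
\]
Summing two geometric series gives $\sum a_j\le C\E h<\infty$. Since
$a_{j+1}\ge2^{-1/4}a_j$, the levels $c_j$ increase to infinity. For large $j$ we
have $\delta_j\le1$, and comparison of each integrand with $\psi(\tau_j)$ gives
\begin{equation}\label{trunc}
\begin{gathered}
2^j\PP\{h>c_j\}\le\delta_j^7,\qquad 2^j\E[\tau_j^{1/2};h>c_j]\le\delta_j^9,\\
2^j\E[\tau_j^2;h\le c_j]\le2^j\E[\tau_j^{3/2};h\le c_j]\le\delta_ja_j .
\end{gathered}
\end{equation}
Let $\mu_j$ and $R_j^2$ be the mean and covariance of $\xi$ given $h\le c_j$,
where $R_j$ is the positive square root. By (\ref{trunc}) and $\E\xi=0$, we have
$2^{j/2}|\mu_j|\le2\delta_j^9$ and $R_j^2=\E[\xi\xi^t;h\le c_j]+O(2^{-j})$. So
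$R_j^2\to\Sigma$ and, as $c_j$ increases, $\sum|R_{j+1}^2-R_j^2|<\infty$. The
square root is Lipschitz near $\Sigma$, so also $\sum|R_{j+1}-R_j|<\infty$. Set
$B_m=R_j$ for $m\in\Delta_j$.

\emph{Step 2: construction.} Start from a copy $(\omega_i^*)$ of the sequence,
and let $\mathcal F$ be the $\sigma$-field it generates. Independently of
$\mathcal F$, draw independent $\omega_i'$, where for $i\in\Delta_j$ the law of
$\omega_i'$ is that of $\omega_1$ given $h\le c_j$. Keep the large observations
and resample the others:
\[
\omega_i=\omega_i^*\ \text{ if }h(\omega_i^*)>c_j,\qquad
\omega_i=\omega_i'\ \text{ otherwise}.
\]
Then the $\omega_i$ are i.i.d.\ with the required law. Write
$\xi_i'=\xi(\omega_i')$. In each block apply (\ref{sakh}) to the vectors
$\xi_i'-\mu_j$, with $x=2^{j/2}\delta_j^{1/3}$, independently of the other blocks
and of $\mathcal F$. Write the resulting normal vectors as $R_j\zeta_i$, with
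$\zeta_i$ standard normal. (In the finitely many blocks where $j$ is not large,
take $\omega_i=\omega_i^*$, $R_j=\Id$ and independent $\zeta_i$.) Interpolating
the partial sums of the $\zeta_i$ by independent Brownian bridges gives a Brownian
motion $W$ \emph{independent of $\mathcal F$}. The variables
\[
G_j=1+2^{-j/2}\sup_{y\le2^j}|W(y)|
\]
have a common law with all moments finite, and $1+|w_m|\le2G_j$ on $\Delta_j$. The
last assertion of the lemma follows, since
$\sum_{2^j\le2n}(2^j/n)^{1/4}\E G_j^3\le C$.

\emph{Step 3: thin sequences.} Call a random sequence $(x_j)$ \emph{thin} if,
almost surely, $x_j=O(\eta_j)$ and $\sum\eta_j^q<\infty$, for some positive
$\mathcal F$-measurable $\eta_j$ and some constant $q\ge1$. Thin sequences tend to
zero. Sums and square roots of thin sequences are thin. By Minkowski's inequality,
so is $\sum_{l\le j}2^{(l-j)/2}x_l$. The key property is that
\begin{equation}\label{key}
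(x_j)\text{ thin}\quad\Longrightarrow\quad(x_jG_j)\text{ thin}.
\end{equation}
Indeed, by independence,
$\E[\sum\eta_j^qG_j^{2q}\mid\mathcal F]=\E[G_1^{2q}]\sum\eta_j^q<\infty$. So
$\eta_jG_j^2$ is almost surely bounded, and $x_jG_j=O(\eta_j^{1/2})$.

The sequence $\delta_j$ is thin. So is
$y_j=2^{-j}\max_{i\in\Delta_j}h(\omega_i^*)$: it is $\mathcal F$-measurable, and
$\E\psi(y_j)\le a_j$ gives $\sum y_j^{5/4}<\infty$ almost surely.

\emph{Step 4: one block.} Let $\|u_i\|_j$ denote the maximum over $m\in\Delta_j$
of $|\sum_{i\in\Delta_j,\,i\le m}u_i|$. Consider the three events
\begin{gather*}
\|\xi_i'-\mu_j-R_j\zeta_i\|_j\le2^{j/2}\delta_j^{1/3},\qquad
\|\xi_i'(\xi_i')^t-R_j^2-\mu_j\mu_j^t\|_j\le2^j\delta_j^{1/2},\\
h(\omega_i^*)>c_j\ \text{ for at most one }i\in\Delta_j .
\end{gather*}
In view of (\ref{trunc}), each fails with probability at most $Ca_j$. This follows
from (\ref{sakh}) for the first, from Kolmogorov's inequality for the second, and
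from a union bound over pairs for the third. By the Borel--Cantelli lemma, almost
surely all three hold for large $j$. Then $\xi_i=\xi_i'$ on $\Delta_j$ with at
most one exception, so
\begin{align*}
E_j&:=2^{-j/2}\|\xi_i-R_j\zeta_i\|_j
\le\delta_j^{1/3}+2^{j/2}|\mu_j|+y_j^{1/2}+\delta_j^2,\\
E_j'&:=2^{-j}\|\xi_i\xi_i^t-R_j^2\|_j\le\delta_j^{1/2}+|\mu_j|^2+y_j+\delta_j^4 .
\end{align*}
Both sequences are therefore thin.

\emph{Step 5: summing the blocks.} For $m\in\Delta_j$, summation by parts gives
\begin{align*}
\Big|\sum_{i\le m}\xi_i-R_jW(m)\Big|
&\le\sum_{l\le j}2^{l/2}\big(E_l+|R_{l+1}-R_l|\,G_l\big),\\
\Big|\sum_{i\le m}\xi_i\xi_i^t-mR_j^2\Big|
&\le\sum_{l\le j}2^l\big(E_l'+|R_{l+1}^2-R_l^2|\big).
\end{align*}
Also $\max_{i\le m}h_i\le\sum_{l\le j}2^l(y_l+\delta_l^4)$. By Step 3,
$\max_{m\in\Delta_j}e_m$ is thin. By (\ref{key}), applied three times, its product
with $G_j^3$ is thin, and hence tends to zero.
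\end{proof}

The last lemma is a classical strong law with a rate. It is needed only where
(M$_\gamma$) is assumed.

\begin{lemma}\label{lem:slln}
Let $U,U_1,U_2,\dots$ be i.i.d.\ real variables with
$\E[|U|(\LL|U|)^\gamma]<\infty$, where $\gamma>0$, and let
$\nu_l=l/(\LL l)^\gamma$. Almost surely, $\sum_{i\le l}(U_i-\E U)=o(\nu_l)$ and
$\sum_{i\le l}U_i^2=o(\nu_l^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:slln}]
For $x\ge0$, splitting the sum at $i=x(\LL x)^\gamma$ shows that
$\sum_i\min(1,x^2/\nu_i^2)\le C(1+x(\LL x)^\gamma)$. Hence
$\sum_i\E\min(1,U_i^2/\nu_i^2)<\infty$. So the series $\sum U_i^2/\nu_i^2$ and
$\sum(U_i-\E[U;|U|\le\nu_i])/\nu_i$ converge almost surely. Kronecker's lemma and
the bound $\E[|U|;|U|>\nu_i]=o((\LL i)^{-\gamma})$ complete the proof.
\end{proof}

\end{document}
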